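# Causal Abstraction Inference under Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossy representation hides part of a variable, and the hidden part can confound that variable's children. Xia and Bareinboim (2025) capture this with the projected C-DAG and reduce identification across an abstraction to classical identification in that graph. Their criterion records which variables lose information, but not how much. We determine how far it can be improved by using the amount. For variables with $\Delta$ children, the threshold is $\log_2\Delta$ lost bits, up to five bits either way. Below the threshold, we construct an effect that is non-identifiable in the projected C-DAG but is determined by the high-level data in every positive model, with no rank or genericity condition. Above it, we prove that the criterion is complete on every diagram. Finally, for every fixed positive bound on the loss, even one bit, deciding identifiability is coNP-hard.

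## 1 Introduction

Causal questions are rarely asked at the resolution at which a system operates. Values are merged into categories and measurements are compressed into representations. The theory of causal abstractions studies which conclusions survive these operations (Beckers & Halpern, 2019; Anand et al., 2023).

Xia and Bareinboim (2025) extend this theory to representations that merge values with different downstream effects, violating the abstract invariance condition (AIC). The discarded part of a variable becomes unobserved, and the dependencies it creates are added to the graph. The result is the *projected C-DAG*. Their Theorem 3 equates abstract identification with ordinary identification in this graph.

That criterion leaves one piece of knowledge unused. The cardinality of an ordinary confounder is unknown, but an analyst who chooses a representation knows how many values it merges. Their insurance and cholesterol examples each merge just two values. Their definition of identification cannot use this fact, because it ranges over all high-level models of the projected C-DAG, including those that would require a much larger loss.

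It is not obvious that the fact is useful. Small hidden variables can often be recovered from proxies, but only under rank or separation conditions, and a single degenerate pair of models refutes identifiability. Indeed, when every hidden variable is a root with two children, restrictions on states alone identify nothing new (Chen & Darwiche, 2026). On the other hand, the standard counterexamples (Shpitser & Pearl, 2006) spend one hidden bit per bidirected edge, which can amount to $\Delta-1$ bits in a variable with $\Delta$ children.

We show that the amount of loss does matter, and that the right scale is $\log_2\Delta$. Sec. 2 constructs effects that become identifiable under a small loss. Sec. 3 proves that a loss larger by a constant number of bits rules out any such gain. Sec. 4 shows that recognizing the gain is computationally hard. Proofs are in App. A, and App. B discusses related work and limitations.

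### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram over $\mathbf V$, with directed and bidirected edges. A *model* is a structural causal model with one independent exogenous variable per vertex and per bidirected edge. Each mechanism may read its parents and its incident exogenous variables. Endogenous domains are finite but otherwise arbitrary. A model is *positive* if $P(\mathbf v)>0$ for every low-level value $\mathbf v$.

A representation $\tau$ applies a map $\tau_V$ to each variable $V$. Thus each cluster is treated as one variable, and $\mathcal G$ is also the C-DAG. We are given a set $\mathbf V^\dagger$ of *lossy* variables, which are allowed to violate the AIC. For all other variables, $\tau_V$ is the identity. We write $\Delta_V$ for the number of children of $V$.

**Definition 1 (Projected C-DAG; Xia & Bareinboim, 2025).** The graph $\mathcal G^\dagger$ is the closure of $\mathcal G$ under the following rules, for $V\in\mathbf V^\dagger$.

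1. $A\to V\to B$ adds $A\to B$.
2. $A\leftrightarrow V\to B$ adds $A\leftrightarrow B$ and $V\leftrightarrow B$.
3. $A\leftarrow V\to B$ adds $A\leftrightarrow B$.

Loops are omitted. ∎

Throughout, the treatments $\mathbf X$ are disjoint from the outcomes $\mathbf Y$ and are not lossy. The query $P(\tau(\mathbf Y_{\mathbf x}))$ therefore does not depend on how ambiguous high-level interventions are interpreted.

**Definition 2 (Identification under Bounded Loss).** Let $\mathbf k=(k_V)_{V\in\mathbf V^\dagger}$ be positive integers. A representation *obeys* $\mathbf k$ if each $\tau_V$ merges at most $k_V$ values into any one value, so that $V$ loses at most $\log_2k_V$ bits.

The effect of $\mathbf X$ on $\mathbf Y$ is *$\mathbf k$-identifiable* if, for every $\tau$ obeying $\mathbf k$, any two positive models that agree on $P(\tau(\mathbf V))$ also agree on $P(\tau(\mathbf Y_{\mathbf x}))$ for all $\mathbf x$. We say *$k$-identifiable* when every $k_V$ equals $k$. ∎

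An effect that is identifiable in $\mathcal G^\dagger$ is $\mathbf k$-identifiable for every $\mathbf k$ (App. A.1). Our subject is the converse.

## 2 Identification under Small Losses

**Example 1.** Consider the napkin graph (Pearl & Mackenzie, 2018),
$$W\to R\to X\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y,$$
together with a root $Z$ that points to $W$ and $R$. Think of $Z$ as the site at which a case is processed. If $Z$ is recorded exactly, dividing by $P(r\mid w,z)$ gives the distribution under $do(r)$, and $P(y_x)=P(y\mid x,do(r))$.

Now suppose sites are reported in pairs. Rule 3 adds $W\leftrightarrow R$, and identification fails in $\mathcal G^\dagger$. This verdict is correct: the effect is not 2-identifiable (Lemma 2). ∎

Surprisingly, letting the lossy variable act on a longer process can restore identification.

**Definition 3 (Staged Napkin).** A *stage* is a path $A\to B\to C\to D$ with an edge $A\leftrightarrow D$. The diagram $\mathcal G_m$ places $m$ stages in series,
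$$W\to A_1\to B_1\to C_1\to D_1\to A_2\to\cdots\to D_m\to X\to Y,$$
and has the edges $W\leftrightarrow X$ and $W\leftrightarrow Y$. Its only lossy variable is a root $Z$, whose children are $W$ and all the $A_j,B_j,C_j$. ∎

**Theorem 1 (Identification beyond the Projected C-DAG).** Let $k\ge2$ and $m=8k$, so that $Z$ has $24k+1$ children. The effect of $X$ on $Y$ is not identifiable in $\mathcal G_m^\dagger$, but it is $k$-identifiable in $\mathcal G_m$. ∎

In words, if at most $k$ sites share a label, the labeled data determine the effect. The sites may behave identically in some stages and differently in others, and the observed domains may have any finite size.

The proof does not recover $Z$. Given two models with the same data, a dimension count finds a stage and a set of hidden values in each model with two properties. The two sets account for exactly the same part of the data, and the interior of that stage cannot distinguish their members. A maximum principle then shows that $B_j$ ignores $Z$ on these sets, so the argument of Example 1 applies with $B_j$ in place of $R$.

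## 3 Completeness under Logarithmic Losses

No diagram does better than Theorem 1 by more than a constant number of bits.

**Theorem 2 (Completeness of the Projected C-DAG).** Let $\mathcal G$ and $\mathbf V^\dagger$ be arbitrary, and suppose $k_V\ge32\Delta_V$ for every $V\in\mathbf V^\dagger$. An effect is $\mathbf k$-identifiable if and only if it is identifiable in $\mathcal G^\dagger$. ∎

The lossy variables here may be confounded, adjacent to one another, or outcomes. The bound is local and does not depend on the size of the graph. The proof replaces the independent bits of the usual parity construction by polynomial interpolation, which reduces the number of hidden states from exponential to linear in $\Delta_V$.

**Corollary 1 (Loss Threshold).** For $\Delta\ge1$, let $k^*(\Delta)$ be the least $k\ge2$ such that $k$-identifiability coincides with identifiability in $\mathcal G^\dagger$ whenever every lossy variable has at most $\Delta$ children. Then
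$$\Delta/24\le k^*(\Delta)\le32\Delta,\qquad\text{so}\qquad |\log_2k^*(\Delta)-\log_2\Delta|\le5.\quad∎$$

## 4 Hardness of Loss-Aware Inference

Identification is decidable in polynomial time when nothing is lost and, by Theorem 2, when enough is lost. One might hope to cover the intermediate range with a more careful version of Definition 1. Unless $\mathrm P=\mathrm{NP}$, no efficient construction does so.

**Theorem 3 (Hardness under Bounded Loss).** Fix $k\ge2$. It is NP-hard to distinguish effects that are not 2-identifiable from effects that are $k$-identifiable. This holds with one treatment, one outcome, and lossy variables that are all unconfounded roots. In particular, deciding $k$-identifiability is coNP-hard. ∎

In words, it is hard to tell an effect destroyed by one lost bit per variable from an effect that survives any prescribed constant number of lost bits.

## 5 Conclusion

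Knowing how much a representation discards can identify effects that the projected C-DAG cannot (Thm. 1). The possible improvement ends at $\log_2\Delta+O(1)$ lost bits (Thm. 2, Cor. 1). For a constant loss, no polynomial-time criterion captures all of it unless $\mathrm P=\mathrm{NP}$ (Thm. 3).

## A Proofs

### A.1 Extended Preliminaries

In a DAG with hidden vertices, a *hidden path* is a directed path whose interior vertices are all hidden. The *latent projection* onto the observed vertices has $A\to B$ if there is a hidden path from $A$ to $B$. It has $A\leftrightarrow B$ if some hidden vertex has hidden paths to both. We use one published result on identification.

**Fact 1 (Hedge Criterion; Shpitser & Pearl, 2006; Huang & Valtorta, 2006).** The effect of $\mathbf X$ on $\mathbf Y$ is non-identifiable in a diagram if and only if there are vertex sets $\emptyset\ne S\subset F$ such that:

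1. each of $S$ and $F$ is connected by the bidirected edges inside it;
2. every vertex of $F$ has a directed path to $S$ inside $F$;
3. $F$ meets $\mathbf X$, and every vertex of $S$ has a directed path to $\mathbf Y$ containing no vertex of $\mathbf X$.

Paths here may have length zero. An identifiable effect is determined by any positive observed distribution in every hidden-variable DAG with that latent projection. ∎

Define the *split DAG* $H$ as follows. Each variable $V$ has an observed copy $V^o$. Each lossy variable also has a hidden copy $V^u$, with an edge $V^o\to V^u$. An edge $A\to B$ of $\mathcal G$ gives edges from all copies of $A$ to all copies of $B$. An edge $A\leftrightarrow B$ gives a hidden root pointing to all copies of $A$ and $B$.

Every model yields a causal Bayesian network on $H$: let $V^o=\tau_V(V)$, and let $V^u$ index $V$ among the values with that image. Conversely, a network on $H$ with positive kernels yields a positive model with $V=(V^o,V^u)$ and $\tau_V(V)=V^o$. Both translations respect interventions on $\mathbf X$.

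**Lemma 1.** The latent projection of $H$ is $\mathcal G^\dagger$.

*Proof.* The projection contains $\mathcal G$. For lossy $V$, a hidden path ending at $V^o$ can be redirected to end at $V^u$. A hidden path from $V^o$ to another observed vertex can be started at $V^u$ instead. Hence the projection is closed under the three rules and contains $\mathcal G^\dagger$.

Conversely, repeated use of rule 1 shortcuts every directed path with lossy interior. This gives all directed edges of the projection. Rule 3 then gives the bidirected edges due to a hidden copy $V^u$. Finally, consider the root for an edge $A\leftrightarrow B$. The observed vertices it reaches are $A$, $B$, and the projected children of whichever of them are lossy. Any two of these are joined by the original edge, by rule 3, or by at most two uses of rule 2. ∎

By Fact 1 and Lemma 1, identifiability in $\mathcal G^\dagger$ implies $\mathbf k$-identifiability.

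Below, a *sign* is a $\pm1$-valued variable. The next lemma is the parity construction of Shpitser and Pearl with noise added.

**Lemma 2.** Consider a directed path of non-lossy variables ending in $X\to Y$. Suppose its variables are joined into a tree by links, where a link is a bidirected edge or an unconfounded lossy root pointing to both ends. If no root is used for two links, the effect of $X$ on $Y$ is not 2-identifiable.

*Proof.* Put an independent uniform sign on each link, and let $\tau$ be constant on the roots used. Make all other variables off the path independent uniform signs. Let the path have $\ell$ variables.

In the first model, each path variable is the product of its predecessor (if any), its link signs, and a private sign of mean $1/2$. Since the links form a tree, the vector of link products is uniform among sign vectors with product $1$. The path therefore has distribution $2^{-\ell}(1+2^{-\ell}y)$.

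In the second model, replace $Y$ by an independent sign of mean $2^{-\ell}$. Both models are positive and have the same observed distribution. Under $do(x)$, the mean of $Y$ is $0$ in the first and $2^{-\ell}$ in the second. ∎

### A.2 Proofs of Sec. 2

We multiply and divide vectors in $\mathbb R^I$ coordinatewise. A *multiple* of a subspace $L$ is a subspace $\theta L$ with $\theta\in\mathbb R^I$. The vector $\theta$ *stabilizes* $L$ if $\theta L\subseteq L$. Let $\Pi(L)$ be the partition of $I$ in which two indices share a block when every stabilizing vector agrees on them.

**Lemma 3 (Stabilizers).** Let $L,L'$ be subspaces of $\mathbb R^I$, with $I$ finite.

(a) If $\theta,\theta'$ are positive, $\theta L+\theta'L\subseteq L'$, and $\dim L'=\dim L$, then $\theta/\theta'$ stabilizes $L'$.

(b) If $L'$ is a sum of multiples of $L$, every vector stabilizing $L$ stabilizes $L'$.

(c) If $L'$ is a sum of multiples of $L$ and $\sigma\perp L'$, then $\sum_{i\in E}\sigma_i\lambda_i=0$ for every $\lambda\in L'$ and every block $E$ of $\Pi(L)$.

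*Proof.* In (a), comparing dimensions gives $\theta L=L'=\theta'L$. Part (b) follows from commutativity.

For (c), the vectors stabilizing $L$ form an algebra containing the constants. For each $i\notin E$, this algebra contains a vector equal to $1$ on $E$ and $0$ at $i$. The product of these vectors is $\mathbf 1_E$. By (b), $\mathbf 1_E\lambda\in L'$, so it is orthogonal to $\sigma$. ∎

Consider a stage whose first variable $A$ has a non-lossy parent with value $d'$. Given the value $z$ of its lossy parents, the stage contributes to the joint distribution the factor
$$\varphi_z(a,b,c;d',d)=q_z(a,d\mid d',c)\,p_z(b\mid a)\,p'_z(c\mid b).$$
Here $q_z$ is the product of the kernels of $A$ and $D$, averaged over their shared exogenous variable. In a positive model all three terms are positive. Since $D$ has no lossy parent,
$$\sum_a q_z(a,d\mid d',c)=P(D_c=d)\quad\text{does not depend on }z.\tag{1}$$

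**Lemma 4 (Rigidity of a Stage).** Let $z,\tilde z$ be two values in the same positive model. Suppose that for some $(d',d)$, the factors $\varphi_z$ and $\varphi_{\tilde z}$ are proportional as functions of $(a,b,c)$. Then $p_z=p_{\tilde z}$.

*Proof.* Write $\varphi_z=\kappa\varphi_{\tilde z}$. The ratio
$$\frac{p_z(b\mid a)\,p'_z(c\mid b)}{p_{\tilde z}(b\mid a)\,p'_{\tilde z}(c\mid b)}=\kappa\,\frac{q_{\tilde z}(a,d\mid d',c)}{q_z(a,d\mid d',c)}$$
does not depend on $b$. Evaluating the left side at one value of $b$ shows that the ratio equals $h(c)/g(a)$ for positive functions $g,h$. Hence
$$g(a)\,p_zp'_z=h(c)\,p_{\tilde z}p'_{\tilde z},\qquad h(c)\,q_z=\kappa\,g(a)\,q_{\tilde z}.$$

Sum the first identity over $(b,c)$. Each $g(a)$ is then an average of the values of $h$ with strictly positive weights. If $h$ is not constant, this gives
$$\max g/\min g<\max h/\min h.$$

Sum the second identity over $a$ and use (1). Each $h(c)$ is then $\kappa$ times an average of the values of $g$, so
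$$\max h/\min h\le\max g/\min g.$$

Thus $h$ is constant, and $g$ is the same constant. It follows that $p_zp'_z=p_{\tilde z}p'_{\tilde z}$. Summing over $c$ finishes the proof. ∎

**Proof of Theorem 1.** Rule 3 joins $W$ to every $A_j,B_j,C_j$. The sets $S=\{Y\}$ and $F=\mathbf V\setminus\{Z\}$ satisfy Fact 1, so the effect is not identifiable in $\mathcal G_m^\dagger$.

Now take two positive models with the same high-level distribution, and fix one high-level value of $Z$. Let $I$ consist of the pairs $i=(\ell,z)$, where $\ell\in\{1,2\}$ names a model and $z$ has the chosen image. Then $|I|\le2k$.

For a value $\mathbf v$ of $\mathbf V\setminus\{Z\}$, put $\pi_i(\mathbf v)=P^\ell(z,\mathbf v)$ and $\sigma_i=(-1)^\ell$. Equality of the data gives $\sigma\perp\pi(\mathbf v)$ for all $\mathbf v$. With $d_0=w$, we have the factorization
$$\pi(\mathbf v)=o(d_0,d_m,x,y)\prod_{j=1}^m\varphi_j(a_j,b_j,c_j;d_{j-1},d_j).\tag{2}$$
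All factors are positive vectors in $\mathbb R^I$. The factor $o$ collects $P^\ell(z)$ and the kernels of $W,X,Y$, averaged over their exogenous variables.

*Step 1: a sequence of subspaces.* Since $o$ involves both ends of the chain, we work outward from the middle. Let $T=m/2=4k$. Put $\omega_0=d_T$ and $\omega_t=(d_{T-t},d_{T+t})$ for $1\le t\le T$.

Let $\theta_t(\omega_{t-1},u,\omega_t)$ be the product of the factors of stages $T-t+1$ and $T+t$, where $u$ lists their $A,B,C$ values. Define
$$L_0(\omega_0)=\mathbb R\mathbf 1,\qquad L_t(\omega_t)=\sum_{\omega_{t-1},u}\theta_t(\omega_{t-1},u,\omega_t)\,L_{t-1}(\omega_{t-1}).$$
By (2), the span of all vectors $\pi(\mathbf v)$ is
$$L=\sum_{\omega_T,x,y}o(\omega_T,x,y)\,L_T(\omega_T).$$

*Step 2: a step without growth.* Let $\alpha_t$ and $\beta_t$ be the least and greatest dimensions of the spaces $L_t(\omega_t)$. Multiplication by a positive vector is invertible, so $\beta_{t-1}\le\alpha_t\le\beta_t$.

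Suppose $\alpha_{t-1}<\beta_t$ for every $t$. Then $\beta_t\ge\beta_{t-2}+1$ for $t\ge2$, so $\beta_T\ge2k+1>|I|$, which is impossible. Hence $\alpha_{t-1}=\beta_t$ for some $t$. For this $t$,
$$L_t(\omega)=\theta_t(\omega',u,\omega)\,L_{t-1}(\omega')\qquad\text{for all }\omega',u,\omega.\tag{3}$$

*Step 3: a common part of the two models.* Fix $\omega',\omega$, put $L^*=L_t(\omega)$, and choose a block $E$ of $\Pi(L^*)$. By (3), all spaces at level $t$ are multiples of $L^*$. Therefore $L$ is a sum of multiples of $L^*$, and Lemma 3(c) gives
$$P^1(Z\in E^1,\mathbf v)=P^2(Z\in E^2,\mathbf v)\qquad\text{for all }\mathbf v,\tag{4}$$
where $E^\ell=\{z:(\ell,z)\in E\}$. By positivity, both sets are nonempty.

By Lemma 3(a), each ratio $\theta_t(\omega',u,\omega)/\theta_t(\omega',\tilde u,\omega)$ is constant on $E$. Let $u$ and $\tilde u$ differ only in stage $j=T+t$. This shows that the factors of stage $j$ indexed by $E$ are proportional as functions of $(a_j,b_j,c_j)$. By Lemma 4, the kernel of $B_j$ in model $\ell$ is the same for all $z\in E^\ell$.

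*Step 4: the effect.* Condition model $\ell$ on $Z\in E^\ell$. Since $Z$ is an unconfounded root, this changes no other mechanism and leaves $P^\ell(Y_x)$ unchanged. By (4), the conditioned models have the same positive distribution $P'(\mathbf v)$.

In both conditioned models, $B_j$ is unconfounded and its kernel depends only on $A_j$. That kernel is thus $P'(b_j\mid a_j)$. Both models consequently have the distribution $P'(\mathbf v)/P'(b_j\mid a_j)$ under $do(b_j)$.

Under this intervention $W$ is not an ancestor of $X$, so $X$ is independent of the exogenous variables of $Y$. Hence
$$P^1(y_x)=P'(y\mid x,do(b_j))=P^2(y_x).\qquad∎$$

### A.3 Proofs of Sec. 3

**Proof of Theorem 2.** One direction was shown in App. A.1. For the other, take $S\subset F$ as in Fact 1 for $\mathcal G^\dagger$, and regard them as sets of observed vertices of $H$. We build two networks on $H$ with positive kernels, equal observed distributions and different effects. Each $v\in F$ carries a sign, also written $v$.

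*Step 1: routing.* Call a hidden vertex *live* if it has a hidden path to $F$. Give each live vertex a *pointer* to the next vertex on such a path, choosing a path to $S$ whenever one exists. Following pointers from a live vertex $h$ until $F$ is reached gives a vertex $r(h)\in F$. If $h$ has a hidden path to $S$, then $r(h)\in S$. Put $r(v)=v$ for $v\in F$.

Each $w\in F\setminus S$ has a child in $H$ that is live or lies in $F$. Choose one, $c_w$, and put $\operatorname{next}(w)=r(c_w)$. This is a proper descendant of $w$. Define
$$\chi_v=v\prod_{w:\operatorname{next}(w)=v}w,\qquad \rho=\prod_{v\in S}v.$$
The map from the signs $(v)_{v\in F}$ to $(\chi_v)_{v\in F}$ is triangular, hence bijective. Each sign outside $S$ occurs twice in $\prod_v\chi_v$, so
$$\prod_{v\in F}\chi_v=\rho.\tag{5}$$

For live $h$, let $e_h$ be the set of vertices $r(c)$, where $c$ ranges over the children of $h$ that are live or lie in $F$. For each edge $h\to c$ on a hidden path to $F$, both $r(h)$ and $r(c)$ belong to $e_h$. If the path ends in $S$, both belong to $S$. By condition 1 of Fact 1, the sets $e_h$ therefore connect $F$, and the sets $e_h\cap S$ connect $S$.

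*Step 2: a tree of sources.* Begin with one vertex $v_0\in S$ marked as reached. Repeatedly choose $h$ such that $e_h$ contains both reached and unreached vertices. Call one reached vertex the *anchor* of $h$. Call all the unreached ones its *members*, and mark them as reached. While part of $S$ is unreached, choose $h$ with an anchor and at least one member in $S$, as Step 1 permits.

This produces a tree on $F$ rooted at $v_0$, in which members are children of their anchor. Each $h$ is used at most once, and members in $S$ have anchors in $S$. Let $T_v$ be the subtree rooted at $v$.

If $h$ has $m$ members, give it an independent *source* $\xi_h$, uniform on the $2m+1$ points
$$\{(i/m,0):0\le i\le m\}\ \cup\ \{(0,i/m):0\le i\le m\}.$$
For a member $v$ of $h$, write $(s_v,t_v)=\xi_h$. At the root, set $(s_{v_0},t_{v_0})=(0,0)$ in the first network and $(1,-1)$ in the second. The networks differ in no other way.

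Given the sources and the other signs in $\chi_v$, we want $v$ to have kernel $K_v/2$, where
$$K_v=1+\varepsilon_v\,s_v\,\chi_v\prod_h f_h(\xi_h)+\varepsilon'_v\,t_v\,v\prod_h g_h(\xi_h).\tag{6}$$
The products range over the $h$ anchored at $v$. The functions $f_h,g_h$ take values in $[-1,1]$ and are chosen in Step 4. The numbers $\varepsilon_v,\varepsilon'_v$ are small, and $\varepsilon'_v=0$ for $v\notin S$.

*Step 3: realizing (6) in $H$.* Equation (6) specifies the mean of $v$ as a combination of two products, whose factors lie in $[-1,1]$. Each factor can be read by a vertex $c$ with $r(c)=v$. A function of $\xi_h$ is read by a suitable child of $h$, a sign $w$ is read by $c_w$, and a constant is read by $v$. Assign each factor to one such reader.

Give every live vertex two further signs. For $i=1,2$, let $J_i(c)$ be the product of

- the factors of the $i$-th product assigned to $c$, and
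- the $i$-th signs of the live vertices whose pointer is $c$.

A live vertex $c$ draws its two signs independently, with means $J_1(c)/2$ and $J_2(c)/2$. A vertex $v\in F$ draws its sign with mean $2^{n_v}(\varepsilon_vJ_1(v)+\varepsilon'_vJ_2(v))$, where $n_v$ counts the live $h$ with $r(h)=v$. These kernels are positive when $\varepsilon_v,\varepsilon_v'$ are small enough.

The pointers into $v$ form a tree, and the new signs on this tree are read nowhere else. Summing them out multiplies their means and yields exactly (6). The distribution of the signs on $F$ is therefore $2^{-|F|}\,\mathbb E\prod_vK_v$, with the expectation taken over the sources.

*Step 4: matching the observed distributions.* Let $\Phi_v(s,t)$ be the average of $\prod_{w\in T_v}K_w$ over the sources anchored in $T_v$, with $(s_v,t_v)=(s,t)$. It is a function of the signs on $F$. Put $R_h(s,t)=\prod_j\Phi_j(s,t)$, where $j$ ranges over the members of $h$. Independence of the sources gives $\Phi_v=\Phi_v^0+s\Phi_v^1+t\Phi_v^2$, with
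$$\Phi_v^0=\prod_h\mathbb E R_h,\qquad \Phi_v^1=\varepsilon_v\chi_v\prod_h\mathbb E[f_hR_h],\qquad \Phi_v^2=\varepsilon'_v\,v\prod_h\mathbb E[g_hR_h].\tag{7}$$

If $h$ has $m$ members, then $R_h(s,0)$ and $R_h(0,t)$ are polynomials of degree at most $m$. The source has $m+1$ values on each axis. By interpolation, any fixed linear combination of their coefficients equals $\mathbb E[fR_h]$ for a function $f$ that does not depend on the polynomials. Scaling $f$ by a positive constant brings it into $[-1,1]$.

Define
$$\psi_v=\prod_{w\in T_v}\chi_w,\qquad \rho_v=\prod_{w\in T_v\cap S}w.$$
Put $\Gamma_v=\Phi_v^0$ for $v\notin S$. For $v\in S$, put $\Gamma_v=\prod_j\Gamma_j$ over the tree children $j$ of $v$. Working upward from the leaves, we arrange that
$$\Phi_v^1=\gamma\,\psi_v\Gamma_v\quad\text{for all }v,\qquad \Phi_v^2=\gamma\,\rho_v\Gamma_v\quad\text{for }v\in S,\tag{8}$$
where $\gamma>0$ may depend on $v$.

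It suffices to obtain each identity up to a positive constant. By (7), rescaling $\varepsilon_v$ and $\varepsilon'_v$ then gives any sufficiently small $\gamma$ without changing $\Gamma_v$. In particular, we may give all members of one $h$ the same $\gamma$. At a leaf, (8) is immediate. Otherwise there are two cases for each $h$ anchored at $v$.

- Suppose $v\in S$. Let $f_h$ extract the coefficient of $s^m$ in $R_h(s,0)$. Let $g_h$ extract the coefficient of $t^{m'}$ in $R_h(0,t)$, where $m'$ members lie in $S$. Up to positive constants, these coefficients are $\prod_j\psi_j\Gamma_j$ and $\prod_j\rho_j\Gamma_j$. Then (7) gives (8).

- Suppose $v\notin S$. No member lies in $S$, so $R_h(s,t)=\prod_j\Gamma_j(1+s\gamma\psi_j)$. The coefficient of $s^l$ is $\gamma^l\prod_j\Gamma_j$ times the $l$-th elementary symmetric polynomial in the $\psi_j$. Since $\psi_j^2=1$, multiplication by $\prod_j\psi_j$ exchanges the symmetric polynomials of degrees $l$ and $m-l$. Thus $(\prod_j\psi_j)\,\mathbb ER_h$ is a fixed linear combination of the coefficients. Let $f_h$ extract it, and set $g_h=0$. Again (7) gives (8).

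At the root, (5) says that $\psi_{v_0}=\rho_{v_0}$. Hence $\Phi_{v_0}(1,-1)=\Phi_{v_0}(0,0)$, and the two networks agree on the signs of $F$.

*Step 5: separating the networks by intervention.* Set the signs in $\mathbf X\cap F$ independently and uniformly. This replaces their $K_v$ by $1$. Mark the resulting functions with a tilde.

For $j\notin S$, the functions $\tilde\Phi_j^0$ and $\tilde\Phi_j^1$ depend only on the $\chi_w$ with $w\notin\mathbf X$, and $\tilde\Phi_j^0>0$. No vertex of $S$ is intervened on. For $v\in S$, the interpolation functions still extract the same coefficients, so up to positive constants,
$$\tilde\Phi_v^1=\chi_v\prod_j\tilde\Phi_j^1,\qquad \tilde\Phi_v^2=v\prod_{j\in S}\tilde\Phi_j^2\prod_{j\notin S}\tilde\Phi_j^0,$$
where $j$ ranges over the tree children of $v$.

It follows that $\tilde\Phi_{v_0}^1$ does not depend on $\chi_w$ for any $w\in\mathbf X\cap F$. This set is nonempty, so by (5), $\rho\tilde\Phi_{v_0}^1$ has average zero over uniform signs. It also follows that $\rho\tilde\Phi_{v_0}^2$ is everywhere positive.

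The mean of $\rho$ differs between the networks by the uniform average of $\rho(\tilde\Phi_{v_0}^1-\tilde\Phi_{v_0}^2)$, which is therefore nonzero. Consequently, the means differ under some fixed intervention $do(\mathbf x)$.

*Step 6: carrying the difference to $\mathbf Y$.* Let $\Lambda$ be the set of vertices of $H$ with a directed path to the observed outcomes that contains no vertex of $\mathbf X$. Then $S\subseteq\Lambda$. Each vertex of $\Lambda$ other than an observed outcome selects one child in $\Lambda$.

Give every vertex of $\Lambda$ an additional *relay sign*. Its conditional mean is half the product of the relay signs of the vertices that selected it. For $v\in S$, multiply this mean by the sign $v$ as well.

The relay kernels are identical in both networks and read only relay signs and signs on $S$. The observed distributions therefore remain equal. Given all non-relay variables, the product of the outcome relay signs has mean $2^{-|\Lambda|}\rho$. The effects on the observed outcomes therefore differ. Unused vertices are made constant.

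Finally, $V^u$ has at most $2\Delta_V$ children in $H$. If it has a source, it has at most $2\Delta_V-1$ members, so the source takes at most $4\Delta_V-1$ values. It also holds at most three signs. Each nonconstant $V^u$ thus has fewer than $32\Delta_V$ states, and the resulting representation obeys $\mathbf k$. ∎

**Proof of Corollary 1.** Theorem 2 gives the upper bound. The lower bound is trivial for $\Delta\le48$. Otherwise put $k=\lfloor(\Delta-1)/24\rfloor\ge2$. The effect in Theorem 1 is $k'$-identifiable for every $k'\le k$, so $k^*(\Delta)\ge k+1\ge\Delta/24$. ∎

### A.4 Proofs of Sec. 4

We use the substitution construction of Kasperski and Zieliński (2009), and include its proof.

**Lemma 5.** Fix $t\ge1$. From a 3-CNF formula, one can construct in polynomial time an acyclic network with a source and a sink, together with a family $\mathcal R$ of arc sets of size $2^t$, such that:

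1. if the formula is satisfiable, some source–sink path contains at most one arc of each set;
2. otherwise, every source–sink path contains all arcs of some set.

*Proof.* For $t=1$, place the clauses in series, with one parallel arc for each literal occurrence. Let $\mathcal R$ consist of the pairs of complementary occurrences.

To pass from $t$ to $t+1$, replace every arc of the first network by a copy of network $t$. For each complementary pair $\{e,e'\}$, include every union of a set from the copy at $e$ and a set from the copy at $e'$.

If the formula is satisfiable, follow true literals and use the inductive path in each copy. This enters at most one copy of each pair. Otherwise, every path crosses both copies of some pair and contains a whole set in each. The size is polynomial for fixed $t$. ∎

**Proof of Theorem 3.** Put $K=k^3$, choose $t$ with $2^t\ge2K^3$, and apply Lemma 5. Build a diagram as follows.

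- Make each network node a variable, and call the source $W$. Append the path $\text{sink}\to X\to Y$.
- Join $W$ by bidirected edges to $X$, $Y$ and all other network nodes.
- Replace each arc by a series of stages, one for each $R\in\mathcal R$ containing it. An arc in no set remains a directed edge.
- For each $R$, add three lossy roots, each pointing to $W$. The first also points to the $A$ variables of the stages of $R$, the second to their $B$ variables, and the third to their $C$ variables.

*Satisfiable formulas.* The path from Lemma 5 uses at most one stage of each $R$. Extend it to $Y$. Its variables are joined into a tree in which each $D$ is linked to its $A$ and every remaining variable other than $W$ is linked to $W$. No root is used twice. By Lemma 2, the effect is not 2-identifiable.

*Unsatisfiable formulas.* Take a representation obeying $k$ and two positive models with the same high-level distribution. Condition on one high-level value of every lossy root. This preserves $P(Y_x)$ and the equality of the data. The triple $Z_R$ of roots belonging to $R$ now has at most $K$ values.

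To *cut* a stage is to replace its $B$ variable by an independent uniform variable in both models. Cutting preserves positivity and $P(Y_x)$.

**Claim.** Each $R$ has a stage whose cutting preserves equality of the observed distributions.

Granting the claim, apply it to each $R$ in turn. Every directed path from $W$ to $X$ passes through all stages of some $R$, so all such paths are severed. Then $X$ is independent of the exogenous variables of $Y$, and $P(y_x)=P(y\mid x)$ in both modified models. The effects agree, as required.

To prove the claim, let $I$ consist of the pairs $i=(\ell,z)$, with $z$ a value of $Z_R$, so that $|I|\le2K$. As before, put $\pi_i(\mathbf v)=P^\ell(z,\mathbf v)$ and $\sigma_i=(-1)^\ell$, where $\mathbf v$ lists the non-lossy variables. Order these variables topologically with each stage consecutive, and number the stages of $R$ in this order.

Let $\mathbf s$ list all values in $\mathbf v$ except the triples $u_j=(a_j,b_j,c_j)$ of the stages of $R$. Averaging over the other hidden variables gives
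$$\pi(\mathbf v)=o(\mathbf s)\prod_j\varphi_j(u_j;\mathbf s),$$
where $\varphi_j$ depends on $\mathbf s$ only through $D_j$ and the non-lossy parent of $A_j$.

Let $p_{ij}$ be the kernel of $B_j$ at index $i$. Stage $j$ *separates* two indices $i,i'$ of the same model if $p_{ij}\ne p_{i'j}$. For each such pair of indices, mark the first $2K$ stages that separate it, or all of them if there are fewer. There are fewer than $K^2$ pairs, so some stage $j$ is unmarked. We show that it can be cut.

Fix $\mathbf s$. Let $L_l$ be the span of the vectors $\prod_{j'\le l}\varphi_{j'}(u_{j'};\mathbf s)$, with $L_0=\mathbb R\mathbf 1$. The dimensions are nondecreasing and increase fewer than $2K$ times. If the dimension does not increase at some $l<j$, then Lemma 3(a,b) shows that all ratios $\varphi_l(u;\mathbf s)/\varphi_l(\tilde u;\mathbf s)$ stabilize $L_{j-1}$.

Let $E$ be a block of $\Pi(L_{j-1})$. By Lemma 4, two indices of the same model in $E$ are separated by fewer than $2K$ stages before $j$. Since $j$ is unmarked, it does not separate them. Moreover, for fixed $\mathbf s$ the span of the $\pi(\mathbf v)$ is a sum of multiples of $L_{j-1}$. Lemma 3(c) gives
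$$\sum_{i\in E}\sigma_i\pi_i(\mathbf v)=0\tag{9}$$
for all $\mathbf v$ extending $\mathbf s$. By positivity, $E$ contains indices of both models.

The partition $\Pi(L_{j-1})$ depends only on variables before $A_j$. Fix the variables up to and including $A_j$. Then (9) holds, with the same $E$, for all values of the remaining variables. Summing over the variables after $B_j$ yields
$$\mu^1p^1(b\mid a_j)=\mu^2p^2(b\mid a_j)\qquad\text{for all }b.$$
Here $\mu^1,\mu^2>0$ do not depend on $b$, and $p^\ell$ is the common kernel of model $\ell$ on $E$. Summing over $b$ gives $\mu^1=\mu^2$. Thus $p_{ij}(b\mid a_j)$ is constant over all $i\in E$.

Divide (9) by this constant and add over the blocks. We obtain
$$\sum_{i\in I}\sigma_i\,\frac{\pi_i(\mathbf v)}{p_{ij}(b_j\mid a_j)}=0\qquad\text{for every }\mathbf v.$$
This says that the observed distributions agree after stage $j$ is cut, which proves the claim. ∎

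## B Extended Discussion

### B.1 Related Works

Apart from Xia and Bareinboim (2025), the closest result is that of Chen and Darwiche (2026): state constraints alone do not improve identifiability when all hidden variables are roots with two children. Theorem 1 shows that this does not extend to hidden variables with many children. Theorem 2 strengthens the completeness results of Shpitser and Pearl (2006) and Huang and Valtorta (2006) with a bound on hidden states that is optimal up to a constant factor. The telescoping identity (5) comes from the Shpitser–Pearl construction.

Hidden variables with few states have long been used for identification under rank, genericity or separation conditions (Kuroki & Pearl, 2014; Allman et al., 2015; Miao et al., 2018; Gordon et al., 2023). Mixtures can be identified without such conditions from repeated draws of one mechanism (Vandermeulen & Scott, 2019). Theorem 1 assumes neither these conditions nor repeated mechanisms. Zjawin et al. (2021) use known hidden cardinalities to derive constraints on the observed distribution.

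Lemma 3 is a standard device from linear versions of Kneser's theorem (see Mirandola & Zémor, 2015). Related dimension arguments for product distributions and product tensors appear in Gordon and Schulman (2022) and Lovitz and Petrov (2023). Applied to a chain, such an argument yields proportional factors, which is weaker than equal mechanisms: a Markov chain and its Doob $h$-transform have proportional factors once both endpoints are fixed. The edge $A\leftrightarrow D$ in each stage is designed to exclude this, through (1) and Lemma 4.

### B.2 Limitations

Theorem 1 uses finite domains and positivity of the low-level distribution. It shows that every positive model that respects the loss bound and fits the data gives the correct effect, but it provides no closed formula or sample bound. The constants in Corollary 1 are not optimized. Theorem 3 is a hardness result, and we do not claim membership in coNP. Lossy treatments, whose effects depend on a choice of low-level intervention, are not covered.
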